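\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\makeatletter \@addtoreset{equation}{section} \makeatother
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{SPECTRAL ASYMMETRY OF LARGE WEIGHTED MULTIPARTITE RANDOM SPARSE GRAPHS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the weighted adjacency matrix of a sparse random multipartite graph with $N$ vertices whose components are joined according to a fixed graph $\Gamma$. Its limiting eigenvalue distribution is always symmetric, but its spectrum need not be unless $\Gamma$ is bipartite. We compare the number of eigenvalues above $x$ with the number below $-x$. For weights with a sufficiently regular, positive, even density, such as Gaussian weights, and every fixed $x>0$, each number has standard deviation of order $N^{1/2}$, while their difference is $O(N^{1/4})$ in $L^2$. Weaker bounds, still $o(N^{1/2})$, hold for arbitrary symmetric weights and include $x=0$, where the difference is the signature. For arbitrary nonzero weights, in the subcritical regime of leaf removal, the signature converges without normalization to a difference of two independent Poisson variables with explicit means.
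\end{abstract}

\section{Introduction}

A random graph of bounded average degree looks locally like a tree, and the spectrum of a weighted tree is symmetric about zero. For this reason the limiting eigenvalue distribution of a sparse random matrix is symmetric and does not depend on the signs of the entries. This can be seen both in the physical works \cite{RB}, \cite{SC} and in the rigorous computations of moments \cite{BG2}, \cite{KSV}.

Vengerovsky treated bipartite graphs in \cite{V14}, and in \cite{V24} multipartite graphs whose components are joined according to an arbitrary connected graph $\Gamma$. In both cases the odd limiting moments vanish, but for different reasons. If $\Gamma$ is bipartite, every eigenvalue $\lambda$ is accompanied by $-\lambda$. Otherwise the symmetry appears only in the limit. We ask how accurate it is for finite $N$: by how much can the number of eigenvalues above $x$ differ from the number below $-x$?

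The correlators of moments are $O(1/N)$ by \cite{V24}. For homogeneous ensembles, central limit theorems on the scale $\sqrt N$ are known for regular test functions \cite{ST}, \cite{BGM}. These results do not apply to indicator functions. For indicators, bounded differences give fluctuations $O(\sqrt N)$ (see \cite{BCC}), and we know of no earlier bound of smaller order for the asymmetry. There are deterministic estimates in terms of odd cycles \cite{MYL}, \cite{BMS}, but they are effective only for graphs that are close to bipartite. At $x=0$, leaf removal \cite{KS}, \cite{AFP}, \cite{BG3} and related methods have been used to study the rank \cite{BLS} and extended states \cite{CS}. The signature does not seem to have been considered.

We show that for symmetric weights the two halves of the spectrum fluctuate together. For a class of densities that includes the Gaussian one, their counting functions agree to within $N^{1/4}$ at every fixed nonzero energy. This holds for all $\Gamma$ and all average degrees, and no information about localization is needed. We also find the limiting law of the signature when leaf removal is subcritical.

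The main observation is that a sparse graph contains its own regularization. Paths of length two hanging from the graph act as random potentials, and some of these potentials can be selected so as to have exactly the Cauchy law. Averaging over them makes the matrix dissipative at a real energy, and costs only the square root of their number. Cauchy averaging goes back to Lloyd \cite{Ll}, and the removal of small denominators by averaging to Wegner \cite{We}. The Fourier argument in Section 4 is of a kind familiar from superconcentration \cite{Ch}.

\section{Main results}

We use the ensemble of \cite{V24}. Fix $p>0$, a simple connected graph $\Gamma$ on $\overline{1,\kappa}$ with $\kappa\ge2$, and positive numbers $\alpha_1,\dots,\alpha_\kappa$ with sum $1$. The set $\overline{1,N}$ is divided into components of sizes $(\alpha_i+o(1))N$, and $\beta(u)$ denotes the component of $u$. In the random graph $G$, distinct vertices $u,v$ are joined with probability $p\,\Gamma_{\beta(u)\beta(v)}/N$, independently for different pairs. The edges carry i.i.d.\ real weights distributed as $a$. We assume $\Pp(a=0)=0$, since an atom at zero only changes $p$.

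Let $A$ be the weighted adjacency matrix, $|A|$ the matrix of absolute values of its entries, and $\lambda_1\le\dots\le\lambda_N$ its eigenvalues. Put
\[
n_\pm(x)=\#\{j:\pm\lambda_j>x\},\qquad \Delta(x)=n_+(x)-n_-(x).
\]
Thus $\Delta(0)$ is the signature of $A$. All estimates are for large $N$. The positive constants $c,C$ may depend on $p,\Gamma,\alpha$ and the law of $a$.

\begin{theorem}\label{t1}
Suppose that $a$ has an even, strictly positive, absolutely continuous density $\varphi$ with
\begin{equation}\label{dens}
\int(1+|t|^3)\,|\varphi'(t)|\,dt<\infty .
\end{equation}
Then, uniformly for $x$ in any fixed compact subset of $(0,\infty)$,
\begin{equation}\label{each}
cN\le\Var n_\pm(x)\le CN,
\end{equation}
whereas
\begin{equation}\label{main}
\E\,\Delta(x)^2\le4\,\E\Var\big(n_+(x)\,\big|\,|A|\big)\le C\sqrt N .
\end{equation}
\end{theorem}

The Gaussian and Laplace densities satisfy these conditions. The next theorem needs no density. It applies, for example, to weights $\pm1$.

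\begin{theorem}\label{t2}
Suppose that $a$ and $-a$ have the same law.

(i) For all $x\ge0$, including $x=0$, we have $\E\,\Delta(x)^2\le CN/\log N$.

(ii) If all moments of $a$ are finite, then for every $\varepsilon>0$
\[
\E\sum_{j=1}^N|\lambda_j+\lambda_{N+1-j}|\le C_\varepsilon N^{2/5+\varepsilon}.
\]
\end{theorem}

To describe the signature, set $M_{ij}=p\,\Gamma_{ij}\alpha_j$ and consider the recurrence
\begin{equation}\label{rec}
w^{(0)}_i=0,\qquad w^{(r+1)}_i=\exp\Big(-\sum_{j=1}^\kappa M_{ij}w_j^{(r)}\Big).
\end{equation}

\begin{theorem}\label{t3}
Let $a$ have any law without an atom at zero, and put $s=\E\,\mathrm{sign}\,a$. Suppose that (\ref{rec}) converges to a vector $w$. Let $\varrho$ be the spectral radius of the matrix $B_{ij}=M_{ij}w_j$.

(i) If $\varrho<1$, then $\Delta(0)$ converges in distribution to $P_+-P_-$, where $P_\pm$ are independent Poisson variables with means
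\begin{equation}\label{means}
\E P_\pm=\tfrac14\Tr\big(\artanh B\pm\arctan(sB)\big).
\end{equation}

(ii) If $\varrho=1$, $\Gamma$ is not bipartite and $|s|<1$, then $|\Delta(0)|\to\infty$ in probability.
\end{theorem}

\noindent{\bf Example.} If all row sums of $M$ equal $d$, then (\ref{rec}) is the scalar recurrence of \cite{KS}. It converges exactly when $d\le e$, and then $\varrho e^{\varrho}=d$. So (i) covers $d<e$, and (ii) concerns $d=e$. For the unweighted tripartite graph with equal components we have $d=2p/3$, and the eigenvalues of $B$ are $\varrho,-\varrho/2,-\varrho/2$. For $d<e$ its limiting signature has mean $\frac12\arctan\varrho-\arctan\frac\varrho2$ and variance $\frac12\artanh\varrho-\artanh\frac\varrho2$.

\medskip
We do not claim that the upper bound in (\ref{main}) or the bounds of Theorem \ref{t2} are optimal. When (\ref{rec}) does not converge, Theorem \ref{t2}(i) is all that we prove about the signature.

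\section{Proof of Theorem 1}

We repeatedly use the Efron--Stein inequality \cite[Theorem 3.1]{BLM}. For a function $F$ of independent variables it states that $\Var F\le\frac12\sum_i\E(F-F^{(i)})^2$, where $F^{(i)}$ is obtained by resampling the $i$-th variable. For uniform signs it gives $\Var F\le\frac14\sum_e\E\,\xi_e^2$, where $\xi_e$ is the change of $F$ when the $e$-th sign is reversed.

A change of one pair of entries $A_{uv}=A_{vu}$ is a perturbation with one positive and one negative eigenvalue, so it changes $n_\pm(x)$ by at most $1$. This gives the upper bound in (\ref{each}). For the lower bound, condition on $G$ and on the weights of all edges that are not isolated. The expected number of isolated edges is at least $cN$, and each contributes an independent nondegenerate variable $\one\{|a|>x\}$.

Given $|A|$, the variables $n_+(x)$ and $n_-(x)$ have the same law. This gives the first inequality in (\ref{main}). It remains to prove the second.

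\subsection{The phase of a matrix}

Let $Z$ be an invertible complex symmetric matrix with $\im Z\ge0$. Its eigenvalues $\zeta_j$ lie in the closed upper half-plane. Define its phase by
\[
\Theta(Z)=\frac1\pi\sum_j\arg\zeta_j,\qquad \arg\zeta_j\in[0,\pi].
\]
This is a continuous function of $Z$, and $\Theta(x-A)=n_+(x)$ if $x$ is not an eigenvalue of $A$. If $Z_1$ is an invertible principal submatrix and $Z/Z_1$ is its Schur complement, then
\begin{equation}\label{schur}
\Theta(Z)=\Theta(Z_1)+\Theta(Z/Z_1).
\end{equation}
Indeed, on the convex set $\im Z>0$ the difference of the two sides is continuous, is an even integer, and vanishes at $Z=iI$. The general case follows by continuity.

Consider a $2\times2$ matrix with nonzero diagonal entries $z_1,z_2$ and off-diagonal entry $h$. Put $\gamma=\sqrt{z_1}\sqrt{z_2}$, with both roots in the closed first quadrant. By concavity of the sine on $[0,\pi]$,
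\begin{equation}\label{gam}
\im\gamma\ge\tfrac12\big(|z_2/z_1|^{1/2}\im z_1+|z_1/z_2|^{1/2}\im z_2\big)\ge|\im h|.
\end{equation}
The same continuity argument now gives
\begin{equation}\label{two}
\pi\Theta(Z)=\arg(\gamma+h)+\arg(\gamma-h).
\end{equation}

We also need the following bound for $z,z'$ in the closed upper half-plane:
\begin{equation}\label{avg}
\int_{\mathbb R}\big(\arg(z+t)-\arg(z'+t)\big)^2dt\le\frac{4\pi|z-z'|^2}{\im z+\im z'}.
\end{equation}
To obtain it, put $z_\tau=\tau z+(1-\tau)z'$. The difference of the arguments is at most $|z-z'|\int_0^1|z_\tau+t|^{-1}d\tau$ in modulus. Then apply Minkowski's inequality and $\int|z_\tau+t|^{-2}dt=\pi/\im z_\tau$.

Now let $Z=x-H+iD$, where $H$ is a weighted adjacency matrix and $D\ge0$ is diagonal. Fix a vertex $u$. Let $b$ be the $u$-th column of $H$ without its diagonal entry, let $R$ be the inverse of $Z$ with $u$ deleted, and put $\psi=Rb$. Since $\im R=-R^*DR$, we have the Ward identity
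\begin{equation}\label{ward}
-\im\,b^TRb=\mathcal E,\qquad\mathcal E:=\sum_{v\ne u}D_{vv}|\psi(v)|^2 .
\end{equation}
Suppose that $H_{uv}=0$, and insert the edge $uv$ with weight $a$ or $-a$. By (\ref{schur}), the two resulting phases differ by
\begin{equation}\label{xi}
\xi_{uv}(a)=\frac{\arg(Z_{uu}-\Sigma_+)-\arg(Z_{uu}-\Sigma_-)}{\pi}\in[-1,1],
\end{equation}
where $\Sigma_\pm=(b\pm ae_v)^TR(b\pm ae_v)$. These numbers satisfy
\begin{equation}\label{sig}
\Sigma_+-\Sigma_-=4a\psi(v),\qquad-\im(\Sigma_++\Sigma_-)\ge2\mathcal E .
\end{equation}

In the rest of this section $x>0$. All principal minors of the matrices $Z$ used below are nonzero almost surely, because they are polynomials in the weights that do not vanish when all weights are zero. We adopt the convention $0/0=0$.

\subsection{Pendant paths and absorption}

Let a path $v,y,y'$ hang from the vertex $v$, with weight $a$ on $vy$ and weight $a'$ on $yy'$. Elimination of $y'$ and $y$ from $x-A$ subtracts from the $(v,v)$ entry the potential
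\[
U=a^2/T,\qquad T=x-a'^2/x .
\]
The density of $T$ is bounded below on $[-x/2,x/2]$, and that of $a^2$ is bounded below on $(0,1]$. Hence the density $f_U$ of $U$ satisfies
\[
f_U(t)\ge c\int_{|\tau|\le x/2}\one\{0<t\tau\le1\}\,|\tau|\,d\tau\ge\frac{c_0}{\pi(1+t^2)}\qquad(t\neq0).
\]
The constant $c_0>0$ is uniform for $x$ in a compact subset of $(0,\infty)$.

Fix a set $W$ that contains $L=\lceil\sqrt N\rceil$ vertices of each component. Give each $y\in W$ an independent mark $\chi_y$, uniform on $[0,1]$.

\begin{definition}
A vertex $y\in W$ is active if the following conditions hold. It has exactly two neighbours, both outside $W$. One of them, $y'$, has degree one. The other, called the root of $y$, has degree at least two. Finally, the corresponding potential $U_y$ satisfies
\[
\chi_y\le\frac{c_0}{\pi(1+U_y^2)f_U(U_y)} .
\]
A vertex is free if it is neither in $W$ nor adjacent to $W$.
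\end{definition}

Given $G$, a vertex of $W$ with the required neighbours is active with probability $c_0$. If it is active, its potential has the standard Cauchy law.

Let $H$ be obtained from $A$ by deleting both edges at every active vertex. Let $D_{vv}$ be the number of active vertices with root $v$, and put $Z=x-H+iD$. Adding or deleting an edge between free vertices does not change the set of active vertices. Neither does a change of the weights at a free vertex.

\begin{lemma}[Absorption lemma]\label{l1}
Let $\xi_e$ be the change of $\Theta(Z)$ when the sign of the edge $e$ of $H$ is reversed. Then
\[
\E\Var\big(n_+(x)\,\big|\,|A|\big)\le CL+C\,\E\sum_e\xi_e^2 .
\]
\end{lemma}

{\it Proof.} Let $v(y)$ be the root of $y$. By (\ref{schur}), $n_+(x)=J+F$, where $J$ is the number of active vertices with $T<0$ and
\[
F=\Theta\Big(x-H-\sum_{y\ \mathrm{active}}U_y\,e_{v(y)}e_{v(y)}^T\Big).
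\]
Condition on $G$, the set of active vertices and $H$. Then the $U_y$ are independent Cauchy variables. There are at most $\kappa L$ of them, and each changes $F$ by at most $1$. So the conditional variance of $F$ is at most $\kappa L$.

Replace $x-H$ by $x+i\eta-H$ with $\eta>0$. The phase becomes a bounded harmonic function of each variable $-U_y$ in the upper half-plane, continuous up to the real line. By the Poisson formula, averaging replaces $-U_y$ by $i$. Letting $\eta\to0$, we find that the conditional mean of $F$ is $\Theta(Z)$. Thus
\[
\E\big(n_+(x)-J-\Theta(Z)\big)^2\le\kappa L .
\]
Both $J$ and $D$ are functions of $|A|$ and the marks. Given these, the signs of the edges are independent and uniform. It remains to apply the Efron--Stein inequality to $\Theta(Z)$ as a function of the signs. $\blacksquare$

\subsection{Switching}

For a free vertex $u$, take $\psi$ and $\mathcal E$ from (\ref{ward}) and set $q_u(v)=|\psi(v)|^2/\mathcal E$ whenever $D_{vv}>0$. Then
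\begin{equation}\label{sum}
\sum_{v:\,D_{vv}>0}q_u(v)\le1 .
\end{equation}
For a free vertex $v\ne u$, let $q_u^+(v)$ be the value of $q_u(v)$ computed with $D+e_ve_v^T$ in place of $D$.

Let $\Omega$ be the event that every component contains at least $c_1L$ isolated vertices in $W$ and at least $c_1N$ isolated vertices outside $W$. The indicators of isolation have means bounded below and covariances $O(1/N)$. So for small $c_1$, Chebyshev's inequality gives $\Pp(\Omega^c)\le C/L$. Let $\Omega_{uv}$ be the event that $\Omega$ holds and that $u,v$ are free, non-isolated and non-adjacent.

\begin{lemma}[Switching lemma]\label{l2}
If $m_u\ge0$ is a function of the $u$-th row of $A$, then
\[
\sum_{v\ne u}\E\big[\one_{\Omega_{uv}}m_u\,q_u^+(v)\big]\le\frac{CN}L\,\E m_u .
\]
\end{lemma}

{\it Proof.} Take $y\in W$ in a component adjacent to $\beta(v)$, and take $y'\notin W\cup\{u,v\}$ in the component $\beta(v)$. Let $Q(v,y,y')$ be the event that $u,v$ are free and non-isolated, while $y,y'$ are isolated.

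To a configuration in $Q(v,y,y')$ add the edges $vy$ and $yy'$, with weights and mark that make $y$ active. Denote the event formed by the resulting configurations by $Q'(v,y,y')$. This operation does not change $H$ or the $u$-th row of $A$, and $u$ remains free. It replaces $D$ by $D+e_ve_v^T$. Integrating over the two weights and the mark, we get
\[
\E\big[\one_{Q'(v,y,y')}m_u\,q_u(v)\big]=c_0\Big(\frac p{N-p}\Big)^2\E\big[\one_{Q(v,y,y')}m_u\,q^+_u(v)\big].
\]

For fixed $v$ the events $Q'(v,y,y')$ are disjoint, because $y$ is the only neighbour of $v$ in $W$. By (\ref{sum}), the sum of the left sides over $v,y,y'$ is at most $\E m_u$. On the other hand, on $\Omega_{uv}$ the event $Q(v,y,y')$ occurs for at least $c_1^2LN$ pairs $y,y'$. $\blacksquare$

\subsection{Reversing the sign of an edge}

The next lemma compares the effect of a sign with the effect of absorption at an endpoint of the edge.

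\begin{lemma}[Sign lemma]\label{l3}
There are functions $m_u\ge1$ of the $u$-th row of $A$, with $\E m_u\le C$, such that for all $u\ne v$
\[
\E\Big[\one_{\Omega_{uv}}\int\xi_{uv}(a)^2\varphi(a)\,da\Big]\le C\,\E\Big[\one_{\Omega_{uv}}\big(m_uq_u^+(v)+m_vq_v^+(u)\big)\Big].
\]
\end{lemma}

{\it Proof.} On $\Omega_{uv}$, eliminate from $Z$ all vertices except $u$ and $v$. Denote the diagonal entries of the resulting $2\times2$ matrix by $z_u,z_v$ and its off-diagonal entry by $h$. With $R,\psi,\mathcal E$ taken at $u$, we have
\[
z_v=1/R_{vv},\qquad\psi(v)=-h/z_v,\qquad\mathcal E=\im(z_u-h^2/z_v).
\]
Passing to $D+e_ve_v^T$ replaces $z_v$ by $z_v+i$. Therefore
\begin{equation}\label{qplus}
q_u^+(v)=\frac{|h|^2/|z_v+i|^2}{\im\big(z_u-h^2/(z_v+i)\big)} .
\end{equation}
The quantity $\xi_{uv}$ is symmetric in $u,v$. So it suffices to bound the contributions of the two events $\{|z_u|\le|z_v|<1\}$ and $\{|z_v|\ge1\}$.

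\smallskip
{\it First case: $|z_u|\le|z_v|<1$.} We average over the weight of the edge. Insertion of the edge replaces $h$ by $h-a$. By (\ref{two}),
\[
\pi\xi_{uv}(a)=\phi(a)-\phi(-a),\qquad\phi(a)=\arg(\gamma+h-a)-\arg(\gamma-h-a),
\]
where $\gamma=\sqrt{z_u}\sqrt{z_v}$. By (\ref{gam}), $\im\gamma\ge\frac12\im z_u$. The density $\varphi$ is bounded, so (\ref{avg}) gives
\[
\int\xi_{uv}(a)^2\varphi(a)\,da\le C\min\big(1,|h|^2/\im z_u\big).
\]
Since $1\le|z_v+i|\le2$, formula (\ref{qplus}) gives $q_u^+(v)\ge\frac14|h|^2/(\im z_u+|h|^2)$. Hence the integral is at most $Cq_u^+(v)$.

\smallskip
{\it Second case: $|z_v|\ge1$.} Now $|z_v|\le|z_v+i|\le2|z_v|$, and
\[
\Big|\frac{h^2}{z_v}-\frac{h^2}{z_v+i}\Big|\le|\psi(v)|^2 .
\]
So (\ref{qplus}) gives
\begin{equation}\label{case2}
q_u^+(v)\ge\frac{|\psi(v)|^2}{4(\mathcal E+|\psi(v)|^2)}\ge\frac18\min\big(1,|\psi(v)|^2/\mathcal E\big).
\end{equation}

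Here we average over a common scale of all weights at $u$. Regard $a$ as an independent variable with density $\varphi$. Condition on everything except the $k=\deg u+1$ weights formed by the nonzero entries of $b$ and by $a$. These weights are i.i.d. The conditioning determines $R$, the event $\Omega_{uv}$ and the event $\{|z_v|\ge1\}$.

Write the vector of the $k$ weights as $\rho\theta$, where $\rho>0$ and $\theta$ is a unit vector, and put $t=x/\rho^2$. Let $\Lambda_k(\theta)$ be the supremum of the conditional density of $t$ given $\theta$. The numbers $\Sigma_\pm/\rho^2$ and $|\psi(v)|^2/\mathcal E$ depend only on $\theta$. Since $Z_{uu}=x$, formula (\ref{xi}) becomes
\[
\pi\xi_{uv}=\arg(t-\Sigma_+/\rho^2)-\arg(t-\Sigma_-/\rho^2).
\]
From (\ref{avg}), (\ref{sig}) and $a^2\le\rho^2$ we obtain
\[
\E[\xi_{uv}^2\mid\theta]\le\min\Big(1,\frac{C\Lambda_k(\theta)|\psi(v)|^2}{\mathcal E}\Big)\le C\big(1+\Lambda_k(\theta)\big)\min\Big(1,\frac{|\psi(v)|^2}{\mathcal E}\Big).
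\]
By (\ref{case2}), the required bound holds with $m_u=1+\int\Lambda_k(\theta)\varphi(a)\,da$, where the integral is taken with $b$ fixed. The function $\Lambda_k$ is symmetric in the coordinates, so $m_u$ does not depend on $v$.

It remains to bound $\E m_u$. The joint density of $(t,\theta)$ is
\[
f(t,\theta)=\frac{\rho^{k+2}}{2x}\prod_{j=1}^k\varphi(\rho\theta_j).
\]
For almost every $\theta$ it is integrable over $t\in(0,\infty)$, so $\sup_tf\le\int|\partial_tf|\,dt$. Also $\partial_t=-(\rho^3/2x)\partial_\rho$. Denoting the $k$ weights by $a_j$, we conclude from (\ref{dens}) that
\[
\E\Lambda_k\le\E|\partial_t\log f|\le\frac1{2x}\,\E\Big[\rho^2\Big(k+2+\sum_{j=1}^k\frac{|a_j\varphi'(a_j)|}{\varphi(a_j)}\Big)\Big]\le Ck^2 .
\]
Here we used that (\ref{dens}) implies $\E a^2<\infty$. The degree of $u$ has a bounded second moment, so $\E m_u\le C$. $\blacksquare$

\medskip
We can now estimate $\E\sum_e\xi_e^2$, using $|\xi_e|\le1$. The expected number of edges with a non-free endpoint is $O(L)$. An edge with an endpoint of degree one has $\xi_e=0$. For every other edge $uv$, pass to the configuration in which it is absent. This introduces a factor of at most $p/(N-p)$. By Lemmas \ref{l3} and \ref{l2},
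\begin{align*}
\E\sum_e\xi_e^2&\le CL+CN\,\Pp(\Omega^c)+\frac CN\sum_{u\ne v}\E\Big[\one_{\Omega_{uv}}\int\xi_{uv}(a)^2\varphi(a)\,da\Big]\\
&\le C\big(L+N/L\big).
\end{align*}
Since $L=\lceil\sqrt N\rceil$, Lemma \ref{l1} gives (\ref{main}). Theorem \ref{t1} is proved.

\section{Proof of Theorem 2}

\subsection{Signs and even subgraphs}

Condition on $|A|$, and let $E$ be the edge set of $G$. Expand $F=n_+(x)$ in the signs $\sigma_e$ of the edges:
\[
F=\sum_{S\subset E}\widehat F(S)\prod_{e\in S}\sigma_e .
\]
Reversing one sign changes $F$ by at most $1$, so $\sum_{S\ni e}\widehat F(S)^2\le1/4$ for every $e$. Reversing all signs at a vertex does not change the spectrum. Hence $\widehat F(S)=0$ unless all degrees in $S$ are even, and every nonempty set $S$ of this kind contains a cycle.

Let $E_g$ be the set of edges that lie on cycles of length at most $g$. A nonempty $S$ with $\widehat F(S)\ne0$ either meets $E_g$ or has more than $g$ elements. Therefore
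\[
\E\big[\Delta(x)^2\,\big|\,|A|\big]\le4\sum_{S\ne\emptyset}\widehat F(S)^2\le|E_g|+|E|/g .
\]
We have $\E|E|\le pN$ and $\E|E_g|\le\sum_{l\le g}p^l$. The choice $g=\lfloor c\log N\rfloor$ with small $c$ proves (i).

\subsection{Averaging over the energy}

The definition of $\Delta(x)$ makes sense for all real $x$, and
\[
\sum_j|\lambda_j+\lambda_{N+1-j}|=\int_{\mathbb R}|\Delta(x)|\,dx .
\]
Put $K=N^\varepsilon$. The expansion over closed walks in \cite{V24} gives $\E\Tr A^{2k}\le C_kN$ for every $k$. So the expected integral over $|x|>K$ is $O(1)$.

For $0<\eta<1$ put $\Delta_\eta(x)=\Theta(x+i\eta-A)-\Theta(x+i\eta+A)$. We have
\[
\big|\one\{\lambda>x\}-\pi^{-1}\arg(x+i\eta-\lambda)\big|\le\min(1,\eta/|x-\lambda|),
\]
and therefore
\begin{equation}\label{smooth}
\int_{-K}^K|\Delta-\Delta_\eta|\,dx\le CN\eta\log(K/\eta).
\end{equation}

Apply (\ref{ward})--(\ref{sig}) with $H=A$ and $D=\eta I$ to a non-adjacent pair $u,v$. Now $\mathcal E=\eta\|\psi\|^2$. The numbers $g_\pm=(x+i\eta-\Sigma_\pm)^{-1}$ are diagonal resolvent entries of real symmetric matrices. So $Y=|\im g_+|+|\im g_-|$ satisfies $\int Y\,dx=2\pi$.

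By (\ref{sig}), for one choice of sign $-\im\Sigma_\pm\ge\mathcal E$, and for this sign $|g_\pm|^2\le Y/\mathcal E$. By (\ref{xi}), $|\xi_{uv}|\le C|\Sigma_+-\Sigma_-|\,|g_\pm|$ for either sign. Separating the cases $Y\le\tau$ and $Y>\tau$, we find for every $\tau>0$ that
\[
\xi_{uv}(a)^2\le C\min\Big(1,\frac{a^2|\psi(v)|^2}{\eta\|\psi\|^2}\,Y\Big)\le C\Big(\frac{\tau a^2|\psi(v)|^2}{\eta\|\psi\|^2}+\frac Y\tau\Big).
\]

Use the Efron--Stein inequality for the signs, and pass as before to the configuration without the edge. The vector $\psi$ does not depend on $v$, so the ratios $|\psi(v)|^2/\|\psi\|^2$ sum to at most one. With $\tau=\sqrt{N\eta}$ this gives
\[
\int_{-K}^K\E\,\Delta_\eta(x)^2dx\le C\Big(\frac{K\tau}\eta+\frac N\tau\Big)\le CK\sqrt{N/\eta}.
\]
By the Schwarz inequality, $\E\int_{-K}^K|\Delta_\eta|\,dx\le CK(N/\eta)^{1/4}$. Together with (\ref{smooth}) and the choice $\eta=N^{-3/5}$, this proves (ii).

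\section{Proof of Theorem 3}

\subsection{Leaf removal and short cycles}

A leaf removal deletes a vertex of degree one together with its neighbour. The corresponding $2\times2$ block of $A$ has signature zero, and its Schur complement is the matrix of the remaining graph. Hence the signature is preserved.

Repeat this operation as long as possible and discard the isolated vertices. The result is called the core of $G$. It has minimum degree at least two and does not depend on the order of removals \cite{BG3}. In the homogeneous case its subcritical structure was found in \cite{AFP}. We derive the multipartite version below.

An even weighted cycle has signature zero. An odd cycle of length $l$ has determinant $2\prod_ea_e$. Deleting one of its vertices leaves a nonsingular path of signature zero. By interlacing, the signature of the cycle is therefore
\begin{equation}\label{cyc}
(-1)^{(l-1)/2}\prod_e\mathrm{sign}\,a_e .
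\end{equation}

\begin{definition}
In a rooted tree no vertex is $0$-loose. A vertex is $(r+1)$-loose if none of its children is $r$-loose.
\end{definition}

Induction on $r$ gives two facts. If a vertex is $2r$-loose, all its children can be deleted by leaf removals among its descendants. If a vertex is not $(2r+1)$-loose, it can itself be deleted, together with one of its children, after such removals.

The graph $G$ converges locally in probability to the branching process in which a vertex of type $i$ has independent Poisson$(M_{ij})$ numbers of children of the types $j$ \cite{BJR}. A root of type $i$ is $r$-loose with probability $w_i^{(r)}$. The usual factorial moment computation also shows that the cycles of bounded length, with their neighbourhoods of bounded radius, converge to a Poisson process. Summed over type sequences $(i_1,\dots,i_l)$, the intensity of $l$-cycles is $\frac1{2l}\sum M_{i_1i_2}\cdots M_{i_li_1}$. Given the types, independent branching processes hang from the vertices of each cycle.

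If some outside neighbour of such a cycle is $2r$-loose, the cycle is not contained in the core. If no outside neighbour is $(2r+1)$-loose, the cycle is a connected component of the core. As $r\to\infty$, the probability of the second event tends to $w_{i_1}\cdots w_{i_l}$. The probability that neither event occurs tends to zero, because (\ref{rec}) converges.

Let $C_l$ be the number of connected components of the core that are cycles of length $l$. We have shown that any finite collection of the $C_l$ converges to independent Poisson variables with means $\Tr B^l/(2l)$.

This already gives (ii). In that case $B$ is irreducible and aperiodic, so $\Tr B^l\to1$. Hence the number of odd cycles among the connected components of the core tends to infinity in probability. Condition on $G$ and on the weights outside these cycles. Their signatures (\ref{cyc}) are independent, and each takes both values with probability at least $(1-|s|)/2$. By the central limit theorem, the probability that their sum lies in any interval of fixed length tends to zero.

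\subsection{Long paths in the core}

\begin{lemma}[Core lemma]\label{l4}
If $\varrho<1$, then the probability that the core is a disjoint union of cycles of lengths at most $l_1$ tends to one as $N\to\infty$ and then $l_1\to\infty$.
\end{lemma}

{\it Proof.} Choose $\varepsilon>0$ and $\vartheta$ with $e^{2p\varepsilon}\varrho<\vartheta<1$. Choose $r$ such that $w_j^{(2r)}>w_j-\varepsilon$ for all $j$, and put $l_0=\lceil2\log N/\log(1/\vartheta)\rceil$. Call a vertex of a graph good if its ball of radius $2r$ is a tree whose root is $2r$-loose.

Let $\Omega'$ be the event that the following hold:

(a) each component $j$ contains at least $(w_j-\varepsilon)\alpha_jN$ good vertices of $G$;

(b) all degrees are at most $\log N$;

(c) every connected subgraph with at most $(2r+2)l_0$ vertices has at most $k$ independent cycles.

\noindent For a sufficiently large constant $k$ we have $\Pp(\Omega')\to1$. Indeed, (a) follows from local convergence, and (b) from the binomial tail bound. For (c), the expected number of connected subgraphs with $m$ vertices and $m+k$ edges is at most $(ep)^mm^{2k}(p/N)^k$.

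Fix a connected graph $S$ on $l\le l_0$ given vertices. Condition on $S\subset G$ and on the graph $G'$ induced on the remaining vertices. If $G'$ is compatible with (a) and (b), it has at least $(w_j-2\varepsilon)\alpha_jN$ good vertices in each component $j$. The events that a vertex $v\in S$ has no neighbour that is good in $G'$ are independent. Their probabilities are at most $e^{2p\varepsilon}w_{\beta(v)}$.

Suppose that $S$ lies in the core and that $v\in S$ has a neighbour $y$ that is good in $G'$. Then the ball of radius $2r$ around $y$ in $G'$ is joined to $S$ by an edge other than $vy$, since otherwise leaf removal would delete $v$. For every such $v$, add to $S$ a path that starts with $vy$, runs through this ball and returns to $S$. If there are $k'$ such vertices, we obtain a connected graph with at most $(2r+2)l$ vertices and at least $k'/2$ independent cycles. So $k'\le2k$ on $\Omega'$. Summing over the possible sets of these vertices, we get
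\[
\Pp\big(\Omega',\ S\subset\text{core}\ \big|\ S\subset G\big)\le Cl^{2k}\prod_{v\in S}e^{2p\varepsilon}w_{\beta(v)} .
\]

Now sum over all paths with $l$ vertices and $j\in\{0,1,2\}$ additional edges between these vertices. On $\Omega'$, the expected number of such subgraphs of the core is at most
\[
CN^{1-j}\,l^{2k+2j}\,\vartheta^l .
\]
The case $j=0$, $l=l_0$ shows that with probability tending to one the core contains no path with $l_0$ vertices. A connected graph of minimum degree at least two is either a cycle or contains a path with two additional edges. The second possibility is excluded by the case $j=2$. Finally, the case $j=1$ bounds the expected number of cycles with $l_1<l\le l_0$ by the tail of a convergent series. $\blacksquare$

\medskip
The weights are independent of $G$. By (\ref{cyc}), an odd cycle of length $l$ has signature $\pm1$ with probability $\frac12(1\pm(-1)^{(l-1)/2}s^l)$. By Lemma \ref{l4} and Poisson thinning, $\Delta(0)$ converges in distribution to a difference of independent Poisson variables with means
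\[
\sum_{l\ge3\ \mathrm{odd}}\frac{\Tr B^l}{4l}\big(1\pm(-1)^{(l-1)/2}s^l\big).
\]
Since $\Gamma$ has no loops, $\Tr B=0$, and these series equal (\ref{means}). Theorem \ref{t3} is proved.

\begin{thebibliography}{99}

\bibitem{RB} G.J. Rodgers, A.J. Bray. Density of states of a sparse random matrix, Phys. Rev. B {\bf 37} (1988), 3557--3562.

\bibitem{SC} G. Semerjian, L.F. Cugliandolo. Sparse random matrices: the eigenvalue spectrum revisited, J. Phys. A {\bf 35} (2002), 4837--4851.

\bibitem{BG2} M. Bauer, O. Golinelli. Random incidence matrices: moments of the spectral density, J. Stat. Phys. {\bf 103} (2001), 301--337.

\bibitem{KSV} O. Khorunzhy, M. Shcherbina, V. Vengerovsky. Eigenvalue distribution of large weighted random graphs, J. Math. Phys. {\bf 45} (2004), 1648--1672.

\bibitem{V14} V. Vengerovsky. Eigenvalue distribution of a large weighted bipartite random graph, J. Math. Phys. Anal. Geom. {\bf 10} (2014), 240--255.

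\bibitem{V24} V. Vengerovsky. Eigenvalue distribution of large weighted multipartite random sparse graphs, arXiv:2409.18148.

\bibitem{ST} M. Shcherbina, B. Tirozzi. Central limit theorem for fluctuations of linear eigenvalue statistics of large random graphs, J. Math. Phys. {\bf 51} (2010), 023523.

\bibitem{BGM} F. Benaych-Georges, A. Guionnet, C. Male. Central limit theorems for linear statistics of heavy tailed random matrices, Commun. Math. Phys. {\bf 329} (2014), 641--686.

\bibitem{BCC} C. Bordenave, P. Caputo, D. Chafa\"\i. Spectrum of non-Hermitian heavy tailed random matrices, Commun. Math. Phys. {\bf 307} (2011), 513--560.

\bibitem{MYL} H. Ma, W. Yang, S. Li. Positive and negative inertia index of a graph, Linear Algebra Appl. {\bf 438} (2013), 331--341.

\bibitem{BMS} R.O. Braga, J.C. Moraes, M.C. Santos. Spectral asymmetry and odd cycles in integral graphs, arXiv:2610.22773.

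\bibitem{KS} R.M. Karp, M. Sipser. Maximum matchings in sparse random graphs, Proc. 22nd IEEE FOCS (1981), 364--375.

\bibitem{AFP} J. Aronson, A. Frieze, B. Pittel. Maximum matchings in sparse random graphs: Karp--Sipser revisited, Random Struct. Algorithms {\bf 12} (1998), 111--177.

\bibitem{BG3} M. Bauer, O. Golinelli. Core percolation in random graphs: a critical phenomena analysis, Eur. Phys. J. B {\bf 24} (2001), 339--352.

\bibitem{BLS} C. Bordenave, M. Lelarge, J. Salez. The rank of diluted random graphs, Ann. Probab. {\bf 39} (2011), 1097--1121.

\bibitem{CS} S. Coste, J. Salez. Emergence of extended states at zero in the spectrum of sparse random graphs, Ann. Probab. {\bf 49} (2021), 2012--2030.

\bibitem{Ll} P. Lloyd. Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: non-existence of localized states, J. Phys. C {\bf 2} (1969), 1717--1725.

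\bibitem{We} F. Wegner. Bounds on the density of states in disordered systems, Z. Phys. B {\bf 44} (1981), 9--15.

\bibitem{Ch} S. Chatterjee. {\it Superconcentration and Related Topics}. Springer, 2014.

\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. {\it Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BJR} B. Bollob\'as, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs, Random Struct. Algorithms {\bf 31} (2007), 3--122.

\end{thebibliography}
\end{document}
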